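# Two inner products bound the error of an approximate Gaussian process posterior mean

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Error analysis
   - 2.1 Posterior mean at the data points
   - 2.2 Positivity and tightness
   - 2.3 Comparison with the resolvent proof
3. Generalizations and conclusions

**Abstract**

Barnett, Greengard and Rachh showed that replacing the covariance matrix $K$ of a Gaussian process regression by an approximation $\tilde K$ moves the posterior mean at the data points by at most $\|K-\tilde K\|\|y\|/\sigma^2$. We prove this bound from the signs of two inner products. The proof uses no matrix inverse, eigenvalue or cited result, and neither sign condition can be dropped. The same calculation also bounds the error at new points.

## 1 Introduction

Gaussian process (GP) regression estimates a function $f$ on $D\subseteq\mathbb R^d$ from noisy values at points $x_1,\dots,x_N\in D$. The model is

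$$y_i=f(x_i)+\epsilon_i,\qquad f\sim\mathcal{GP}(0,k), \tag{1}$$

where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The posterior mean depends on the matrix $K_{i,j}=k(x_i,x_j)$, which fast algorithms replace by a more tractable covariance matrix $\tilde K$. The exact and approximate posterior means at the data points are then $K\alpha$ and $\tilde K\tilde\alpha$, where

$$(K+\sigma^2I)\alpha=y,\qquad(\tilde K+\sigma^2I)\tilde\alpha=y. \tag{2}$$

In their work on equispaced Fourier representations, Barnett, Greengard and Rachh [1, Theorem 1] proved that

$$\|K\alpha-\tilde K\tilde\alpha\|\le\frac{\|K-\tilde K\|}{\sigma^2}\,\|y\|. \tag{3}$$

Throughout, vectors carry the Euclidean norm and matrices the induced (spectral) norm. The bound is restated in [2, (9)], and a version that allows for an inexact linear solve is stated in [4, Theorem 11].

The proof in [1] passes through a lemma on $\|\tilde\alpha-\alpha\|$, obtained from the resolvent identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Cortes, Mohri and Talwalkar [3] used this identity earlier for kernel ridge regression, and it remains the usual tool (e.g. [7, Lemma 2]). The shortest form of the argument that we know is to write

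$$K\alpha-\tilde K\tilde\alpha=\sigma^2(\tilde K+\sigma^2I)^{-1}(K-\tilde K)(K+\sigma^2I)^{-1}y, \tag{4}$$

show that each inverse has norm at most $\sigma^{-2}$, and multiply the norms.

A second route uses more theory. Kittaneh and Kosaki [5] proved that $\|g(A)-g(B)\|\le g(\|A-B\|)$ for positive semidefinite $A,B$ and continuous operator monotone $g$ on $[0,\infty)$ with $g(0)=0$. The choice $g(t)=t/(t+\sigma^2)$ gives (3), and even enlarges its denominator to $\sigma^2+\|K-\tilde K\|$.

In this note we obtain (3) directly from the two equations (2). The observation is that $K\alpha$ is at least as close to $\tilde K\tilde\alpha$ as $K\tilde\alpha$ is. We may therefore compare the two matrices on the single vector $\tilde\alpha$. Table 1 lists what each route requires.

| proof | objects formed | facts used |
|---|---|---|
| resolvent [1, 3] | two inverses and a triple matrix product | invertibility, resolvent identity, norm bounds for both inverses, submultiplicativity |
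| operator monotone [5] | the matrix functions $g(K)$, $g(\tilde K)$ | operator monotonicity of $g$, the Kittaneh–Kosaki inequality |
| this note | the vector $\tilde\alpha-\alpha$ | expansion of a square, definition of the matrix norm |

Table 1: *Ingredients of three proofs of (3).*

The device we use is classical. Discarding a nonnegative cross term is how one shows that the resolvent of a monotone operator is nonexpansive, as in Minty [6], and it is the basic step of energy estimates in numerical analysis. Our contribution is only to note that this step, taken at two vectors, is the entire proof of (3).

Section 2 gives the proof, shows that its hypotheses are needed, and compares it with (4). Section 3 extends the estimate to points outside the data set.

## 2 Error analysis

### 2.1 Posterior mean at the data points

The theorem below is [1, Theorem 1]. We state explicitly that the two covariance matrices are positive semidefinite, which [1] leaves implicit (see Section 2.2).

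**Theorem 1.** *Let $\sigma>0$, let $K$ and $\tilde K$ be positive semidefinite $N\times N$ matrices, and suppose that $y,\alpha,\tilde\alpha\in\mathbb R^N$ satisfy (2). Then*

$$\|K\alpha-\tilde K\tilde\alpha\|\le\frac{\|K-\tilde K\|}{\sigma^2}\,\|y\|.$$

*Proof.* Put $w=\tilde\alpha-\alpha$. Subtracting the equations (2) gives $\sigma^2w=K\alpha-\tilde K\tilde\alpha$, so $\sigma^2w+Kw=(K-\tilde K)\tilde\alpha$. Expanding the square shows that $\|u\|\le\|u+v\|$ whenever $\langle u,v\rangle\ge0$. Since $\langle w,Kw\rangle\ge0$ and $\langle\tilde\alpha,\tilde K\tilde\alpha\rangle\ge0$,

$$\|\sigma^2w\|\le\|\sigma^2w+Kw\|\le\|K-\tilde K\|\,\|\tilde\alpha\|, \tag{5}$$

$$\|\sigma^2\tilde\alpha\|\le\|\sigma^2\tilde\alpha+\tilde K\tilde\alpha\|=\|y\|. \tag{6}$$

Substituting (6) into (5) proves the claim. □

**Remark 2.1.** *The only property of $\tilde K$ used above is $\langle\tilde\alpha,\tilde K\tilde\alpha\rangle\ge0$, which can be checked on the computed solution. Subject to this one inequality, the theorem holds for any real matrix $\tilde K$. It may be nonsymmetric or indefinite, and $\tilde K+\sigma^2I$ may be singular. For complex matrices and vectors, the proof applies with $\operatorname{Re}\langle\cdot,\cdot\rangle$ in place of $\langle\cdot,\cdot\rangle$.*

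### 2.2 Positivity and tightness

The statement in [1] speaks only of $N\times N$ matrices. Both are covariance matrices in that paper, and its proof relies on positivity through the bound $\sigma^{-2}$ on an inverse [1, (51)].

Positivity cannot be omitted for either matrix. Take $N=1$ and $\sigma=y=1$, with $K=0$ and $\tilde K=-1/2$. Then $\alpha=1$ and $\tilde\alpha=2$, so the left side of (3) is $1$ and the right side is $1/2$. Exchanging $K$ and $\tilde K$ gives the same failure. Every proof must therefore use the positivity of each matrix at least once. The proof above uses each exactly once, at a single vector.

The constant in (3) is also optimal. For $N=1$, $y=1$, $K=t>0$ and $\tilde K=0$, the ratio of the left side to the right side is $\sigma^2/(\sigma^2+t)$, which tends to $1$ as $t\to0$.

### 2.3 Comparison with the resolvent proof

The two arguments are closely related. Up to exchanging the matrices, the relation $\sigma^2w+Kw=(K-\tilde K)\tilde\alpha$ is (4) with its inverses cleared. The resolvent proof is already short, so the saving is modest, but it can be stated exactly.

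To bound the two inverses in (4), one must establish, through eigenvalues or otherwise, that

$$\sigma^2\|v\|\le\|(M+\sigma^2I)v\|\qquad\text{for all }v\in\mathbb R^N,\quad M\in\{K,\tilde K\}. \tag{7}$$

The resolvent proof then converts (7) into statements about inverses, factors the difference of those inverses, and estimates the norm of the product. The first inequalities in (5) and (6) are two instances of (7), and they already give the theorem. The steps involving inverses are removed, and one vector addition takes their place.

## 3 Generalizations and conclusions

The inner product discarded in (5) also controls the error away from the data. Suppose that $\tilde K_{i,j}=\tilde k(x_i,x_j)$. For $x\in D$, let $k_x,\tilde k_x\in\mathbb R^N$ have entries $k(x,x_i)$ and $\tilde k(x,x_i)$. The next proposition compares the posterior means $\mu(x)=\langle k_x,\alpha\rangle$ and $\tilde\mu(x)=\langle\tilde k_x,\tilde\alpha\rangle$.

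**Proposition 3.1.** *Let $k,\tilde k$ be real positive semidefinite kernels with $|k-\tilde k|\le\varepsilon$ on $D\times D$. If $x\in D$ and $k(x,x)\le1$, then*

$$|\mu(x)-\tilde\mu(x)|\le\left(\frac{N}{\sigma^2}+\frac{N^{3/2}}{2\sigma^3}\right)\varepsilon\,\frac{\|y\|}{\sqrt N}. \tag{8}$$

*Proof.* With $w=\tilde\alpha-\alpha$ as before,

$$\mu(x)-\tilde\mu(x)=\langle k_x-\tilde k_x,\tilde\alpha\rangle-\langle k_x,w\rangle. \tag{9}$$

By (6), the first term has magnitude at most $\sqrt N\varepsilon\|y\|/\sigma^2$.

The matrix of $k$ at the points $x,x_1,\dots,x_N$ is positive semidefinite. The Cauchy–Schwarz inequality for its bilinear form, applied to $(1,0)$ and $(0,w)$, gives $\langle k_x,w\rangle^2\le k(x,x)\langle w,Kw\rangle$. Also $\|K-\tilde K\|\le\|K-\tilde K\|_F\le N\varepsilon$. Using $4\langle u,v\rangle\le\|u+v\|^2$ and then (5) and (6), we find

$$4\sigma^2\langle k_x,w\rangle^2\le4\langle\sigma^2w,Kw\rangle\le\|\sigma^2w+Kw\|^2\le\left(\frac{N\varepsilon\|y\|}{\sigma^2}\right)^2. \tag{10}$$

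The second term of (9) therefore has magnitude at most $N\varepsilon\|y\|/(2\sigma^3)$. Adding the two estimates gives (8). □

The corresponding bound in [2, (10)] has $N^2/\sigma^4$ in place of $N^{3/2}/(2\sigma^3)$, so (8) is smaller whenever $N>\sigma^2/4$. We make no claim that the exponent $3/2$ is optimal.

Both error bounds thus come from the identity $\sigma^2w+Kw=(K-\tilde K)\tilde\alpha$ together with (6). The sign of $\langle w,Kw\rangle$ gives the bound at the data points, and its size gives the bound elsewhere.
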